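# The Worst-Case Price of Limited Replanning in Globally Constrained Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share a limited resource can stay safe by following independent policies and replanning when a trigger fires. We ask how much value must be lost, with the best possible trigger and planner, if every run is allowed at most $k$ replans. We consider horizon $h$, binary consumption, capacity $L$ per step, nonnegative rewards, and agents that can always idle. Let $k\ge1$ and $m=h-k\ge2$. We prove that the worst-case ratio to the optimal safe value is $m^{1/(L+1)}$, up to a factor $O((\ln m)^{1/(L+1)})$. For large $m$ and $64\ln m\le L\le\sqrt m$, it is $1+\Theta(\sqrt{\ln m/L})$. In the worst case, $h/2$ replans are therefore hardly better than one.

The first lower bound uses exponentially large agents, and the second uses instances of polynomial size. For fixed $L$, and up to logarithmic factors in $h$, polynomial size suffices for the exponent $1/(L+1)$ when $k\le h^{L/(L+1)}$, and for the exponent $1/(L+2)$ at every $k$. We also show that a trigger that cannot see the current states can lose a factor $\Omega(h/\ln^2h)$, even with $h/2$ replans.

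## 1 INTRODUCTION

When independent agents draw on a common supply of power or bandwidth, their total demand must stay within its limit at all times. An optimal controller achieves this by looking at the joint state before every decision. Policies that meet the limit only in expectation need no such coordination, but they can overload the resource.

De Nijs and Stuckey [4] propose *conditional replanning* as a compromise. The agents follow relaxed policies, and receive new ones only when an overload is imminent or a forecast signals a later one. In their experiments this saves most of the deliberation time at little or no cost in reward. Their method is safe, but comes with no bound on the value lost or the number of replans.

In this paper we ask what a given number of replans can guarantee. One might expect the guarantee to improve steadily with the budget, especially if the trigger can forecast risk perfectly. We show that it does not. A single replan, made at the first imminent overload, secures an $\Omega(h^{-1/(L+1)})$ fraction of the optimum when rewards are nonnegative and agents can idle. After that, the worst case is governed by the number of steps *without* a replan. Up to a logarithmic factor, no rule has a better guarantee than spending $k-1$ replans immediately and keeping one for an emergency.

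Our main contribution is the lower bound. We construct agents for which one skipped replan, at a time the trigger may choose, causes a disagreement that later replans almost never repair. The agents have independent dynamics, and the disagreement matters only through the resource limit. The general construction needs exponentially large agents, so we also study small ones.

Sections 2 and 3 define the model and state the main theorem. Section 4 reviews relaxations and shows why scheduled replanning fails. Sections 5 and 6 prove the upper and lower bounds, and Section 7 treats small agents. We discuss related work in Section 8 and conclude in Section 9.

## 2 BACKGROUND

We use the constrained multi-agent Markov decision processes of [4], with integer limits.

**Definition 2.1 (CMMDP).** A CMMDP has a horizon $h$, integer limits $L_1,\dots,L_h$, and $n$ agents. Agent $i$ has

- finite sets of states $S_i$ and actions $A_i$, and a known initial state,
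- a transition function $T_i(t,s,a,\cdot)$ and a reward function $R_i(t,s,a)$, and
- a consumption function $C_i(t,s,a)\in\{0,1\}$.

Given their states and actions, the agents transition independently. The CMMDP has *capacity* $L$, a positive integer, if $L_t\ge L$ for all $t$.

A policy is *safe* if, with probability one, at most $L_t$ agents consume in each step $t$. Its value is the expected total reward. We write $\pi^*$ for an optimal safe policy and $V^*$ for its value.

We make two assumptions throughout, which together restrict the model of [4]. Rewards are nonnegative, so that ratios of values are meaningful. Also, every agent always has an *idle* action that consumes nothing. Idling need not be harmless: it may cost the agent all of its future reward.

## 3 THE PRICE OF LIMITED REPLANNING

To obtain limits that apply to every replanning method, we give the trigger and the planner full information and unlimited computation.

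**Definition 3.1 (Replanning policy).** A *plan* gives each agent a map from its own history to its next action. A *replanning policy* draws a random seed $\omega$ and issues a plan at step 1. In each step $t\ge2$, before the agents act, it sees $\omega$ and the entire joint history, including the current states. It then either

- *replans*, issuing any new plan with immediate effect, or
- leaves the plan unchanged, in which case step $t$ is *silent*.

Randomized local policies are included, since plans may depend on $\omega$. Let $\mathcal F_t$ consist of $\omega$ and all states and actions through step $t$. The plan in force after step $t-1$ gives each agent a *default action*, which is executed if step $t$ is silent. Our lower bounds use only the following property.

> **(D)** The default action of agent $i$ at step $t$ is a function of $\mathcal F_{t-1}$ and its own state $s_{i,t}$.

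They therefore hold even if all agents learn everything with a delay of one step.

**Definition 3.2 (Price).** Let $V_k$ be the supremum of the values of safe policies that replan at most $k$ times on every run. The *price of $k$ replans*, $\Pi(h,k,L)$, is the supremum of $V^*/V_k$ over CMMDPs with horizon $h$, capacity $L$ and $V^*>0$.

Replanning in every step implements $\pi^*$, so $\Pi(h,h-1,L)=1$. Our main theorem covers all other positive budgets.

**Theorem 3.3.** *Let $1\le k\le h-2$ and $m=h-k$.*

*(a) For every $L\ge1$,*
$$\frac1{48}\Big(\frac m{\ln m}\Big)^{1/(L+1)}\le\Pi(h,k,L)\le22\,m^{1/(L+1)}.$$

*(b) If $m$ exceeds an absolute constant and $64\ln m\le L\le\sqrt m$, then*
$$1+\frac1{32}\sqrt{\frac{\ln m}L}\le\Pi(h,k,L)\le1+8\sqrt{\frac{\ln m}L}.$$
*The lower bound in (b) holds for instances of size polynomial in $h$.*

Our hard instances are *survival instances*. All limits equal $L$, and every action includes a free choice of whether to consume. Depending on the time and its own state, an agent may be *needy*. A needy agent that does not consume *fails*, which its state records permanently. An agent that never fails *survives* and earns 1 in the last step. There are no other rewards.

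## 4 EXISTING APPROACHES

### 4.1 Constraint relaxations

From any time and joint state, the occupancy linear program [1; 4, Algorithm 1] maximizes expected reward subject to meeting each limit in expectation. In polynomial time it gives independent local policies $\pi_1,\dots,\pi_n$ whose expected total consumption at step $t$ is at most $L_t$. The state-action marginals of any safe policy are feasible for this program. Its value $U$ is therefore at least the optimal safe value from that state.

### 4.2 Preallocation and scheduled replanning

Preallocation [16] is safe without any replans, but the price of zero replans is unbounded. Suppose each of $n$ agents has, with probability $1/n$, an opportunity to earn 1 by consuming at step 2. Then $V^*\ge1-1/e$. A safe plan lets at most $L$ agents take their opportunity, so $V_0\le L/n$.

Replanning on a schedule is not much of a remedy. Call a trigger *late* if its decision at step $t$ is determined by $\mathcal F_{t-1}$. This includes periodic and random schedules, and any forecast based on earlier steps.

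**Proposition 4.1.** *For every $L$ and all sufficiently large $h$, there is an instance with three states per agent in which every safe policy with a late trigger and at most $h/2$ replans has value $O(\ln^2h/h)\,V^*$.*

*Proof.* Let $p=6\ln h/h$, and take a survival instance with $n=L\lfloor1/(2hp^2)\rfloor$ agents. In each step $t\ge2$, each agent that has not failed is needy independently with probability $p$.

If we serve as many needy agents as possible, an agent fails only when it is needy together with at least $L$ others. By Markov's inequality and a union bound, this has probability at most $hp\cdot np/L\le1/2$. Hence $V^*\ge n/2$.

Now take a safe policy with a late trigger. Call an unfailed agent *covered* in a silent step if its default action would consume were it needy. Silence and coverage are determined by $\mathcal F_{t-1}$, and all covered agents are simultaneously needy with positive probability. By safety, at most $L$ are covered.

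There are at least $h/3$ silent steps, and at most $2L$ agents are covered in half or more of them. Any other survivor must pass at least $h/6$ silent steps uncovered. Each such step makes it fail with conditional probability $p$, so this has probability at most $(1-p)^{h/6}\le1/h$. The value is thus at most $2L+n/h\le3L$, whereas $V^*=\Omega(Lh/\ln^2h)$. □

## 5 ONE CONDITIONAL REPLAN

The upper bounds need only the simplest trigger of [4], which fires when the current actions would overload the resource. We thin out the agents at random, as in randomized rounding for packing problems [12, 14]. From the viewpoint of one active agent, the others are then unlikely to cause an overload on their own. So if an overload occurs, this agent is probably involved, and we should keep the agents that are involved.

> **Algorithm 1** Replanning with budget $k$ and activation probability $\gamma$.
>
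> 1. In each step $t<k$, issue a new plan that plays the action of $\pi^*$.
> 2. At step $k$, solve the relaxation from the current joint state. Activate each agent independently with probability $\gamma$. Issue a plan in which each active agent $i$ follows $\pi_i$ and the others idle.
> 3. At the first step $t\ge k$ in which more than $L_t$ agents are about to consume, choose $L$ of them uniformly at random and replan. The chosen agents follow their $\pi_i$ to the end, and all others idle.

This policy is safe and replans at most $k$ times. For $k=1$ it runs in polynomial time. For larger $k$ it uses $\pi^*$, and we make no claim of efficiency.

*Proof of the upper bounds in Theorem 3.3.* Before step $k$ the policy agrees with $\pi^*$. It therefore suffices to condition on the state at step $k$ and compare the remaining reward with $U$. There are $m+1\le2m$ steps left.

Couple the execution with independent complete *nominal* trajectories of $\pi_1,\dots,\pi_n$. An active agent follows its nominal trajectory until it is told to idle. Fix an agent $i$, and condition on its being active and on its nominal trajectory. Let $X_t$ count the other active agents that nominally consume at step $t$. This is a sum of independent indicators with mean at most $\gamma L_t$. For any $M\ge L_t$,
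$$\Pr[X_t\ge M]\le\gamma^M\,\mathbb E[\gamma^{-X_t}]\le(\gamma e^{1-\gamma})^M.\tag1$$

For (a), take $\gamma=e^{-1}(4m)^{-1/(L+1)}$ and $M_t=\max(L_t,L+1)$. By (1), $\Pr[X_t\ge M_t]\le(e\gamma)^{L+1}=1/(4m)$. So with probability at least $1/2$, we have $X_t<M_t$ for all $t$.

On this event, an overload at step $t$ requires $L_t\le X_t<M_t$. This forces $L_t=X_t=L$, so agent $i$ is one of exactly $L+1$ agents about to consume. It is kept with probability $L/(L+1)\ge1/2$. Overall, it completes its nominal trajectory with conditional probability at least $1/4$. Since rewards are nonnegative, the remaining value is at least $\gamma U/4$. Finally, $4/\gamma\le8e\,m^{1/(L+1)}\le22\,m^{1/(L+1)}$.

For (b), take $\gamma=1-\delta$ with $\delta=2\sqrt{\ln m/L}\le1/4$. As $\gamma e^{1-\gamma}\le e^{-\delta^2/2}$, the probability that $X_t\ge L_t$ for some $t$ is at most $2m\cdot m^{-2}\le\delta$. Otherwise no overload occurs. The remaining value is at least $(1-\delta)^2U\ge U/(1+4\delta)$. □

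## 6 LIMITS OF CONDITIONAL REPLANNING

A lower bound faces two obstacles. The trigger sees the current states, so it can skip exactly those steps in which the default actions are harmless. And when $k$ is close to $h$, a skipped step may be followed by a long run of replans that repair the damage. We need instances in which skipping is almost never harmless and repair is almost never possible.

### 6.1 Links

Intuitively, two agents keep registers that are supposed to agree. In each step one agent draws a random point, the other must name it, and both replace their register by its fingerprint at their own point. Naming the point requires a replan. Once the registers differ, naming it no longer helps, because their fingerprints differ too. The fingerprints shrink over time, so that they are cheap to compare at the end. Such repeated fingerprinting is borrowed from interactive authentication [8].

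**Definition 6.1 (Link).** A *link* of strength $\beta\ge2$ joins two agents, a *sender* and a *receiver*, over an interval $\{t_0,\dots,t_1\}\subseteq\{2,\dots,h\}$. For $t$ in this interval, let
$$q_t=2^{\beta+\min(t_1-t,\ \lceil\log_2h\rceil)}.$$
At step $t$, the sender's state contains a register $f$ and the receiver's contains a register $f'$. Both are polynomials of degree at most 2 over $\mathbb F_{q_t}$, and both are zero at $t_0$.

- The sender's state also contains a fresh uniform point $x\in\mathbb F_{q_t}$.
- The receiver's action includes a *guess* $y\in\mathbb F_{q_t}$.
- The registers become $(x,f(x))$ and $(y,f'(y))$, respectively.

For $t<t_1$, both pairs are encoded as polynomials over $\mathbb F_{q_{t+1}}$ by the same fixed injection. One exists because $q_t^2\le4q_{t+1}^2\le q_{t+1}^3$. After step $t_1$ the registers are strings of $2\beta$ bits. The link is *broken* if these strings differ.

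Each update uses only the agent's own state and action, so transitions remain independent. Different links use independent points. A policy that replans in every step can always set $y=x$, and then no link breaks.

**Lemma 6.2.** *Under any replanning policy, the probability that a link's interval contains a silent step and the link is not broken is at most $6\cdot2^{-\beta}$.*

*Proof.* Call step $t$ *lucky* if either

1. $f\ne f'$ and $f(x)=f'(x)$, or
2. $f=f'$ and the receiver's default guess equals $x$.

The history $\mathcal F_{t-1}$ determines $f$ and $f'$. If they differ, they agree on at most two points. Also, by (D), the default guess is independent of $x$ given $\mathcal F_{t-1}$. In either case step $t$ is lucky with conditional probability at most $2/q_t$. This bound does not involve the trigger's decision at step $t$. Some step is lucky with probability at most
$$\sum_t\frac2{q_t}\le2^{1-\beta}\Big(\sum_{d\ge0}2^{-d}+h\cdot\frac1h\Big)=6\cdot2^{-\beta}.$$

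Suppose no step is lucky. The registers agree after a step only if $y=x$ and $f(x)=f'(x)$. So unequal registers stay unequal, whatever the guess. Equal registers become unequal in a silent step, since the default guess is used and is wrong. □

### 6.2 Arbitrary capacity

We next use the resource limit to compare final registers. A *test* of a link is a block of $4\beta$ steps after its interval. It involves the sender, the receiver and $L-1$ other agents, called *bystanders*. Let $u$ and $v$ be the final registers of the sender and receiver, which they retain until their tests are over. Let $w(u)$ be $u$ followed by its bitwise complement. In step $j$ of the block,

- the sender is needy if $w(u)_j=1$,
- the receiver is needy if $w(v)_j=0$, and
- the bystanders are needy, and no other agent is.

If $u=v$, exactly $L$ agents are needy in each step. If $u\ne v$, some $j$ has $w(u)_j=1$ and $w(v)_j=0$. Thus *the $L+1$ agents in a test of a broken link cannot all survive.*

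*Proof of the lower bound in Theorem 3.3(a).* Let $r=\lfloor(m/\ln m)^{1/(L+1)}/24\rfloor$. If $r\le1$, the bound follows from $\Pi\ge1$. Otherwise it suffices to show $\Pi\ge r$.

Take $n=r(L+1)$ agents, so that $4\le n\le r^{L+1}\le m$. Let $\beta=\lceil\log_2(3n^3)\rceil\le9\ln m$, and set
$$\ell=4\beta\binom n{L+1}\le36\ln m\cdot(er)^{L+1}\le36(e/24)^2m\le m/2.$$

Join every pair of agents by a link of strength $\beta$ over the interval $I=\{2,\dots,h-\ell\}$. Divide the last $\ell$ steps into tests, one for each set of $L+1$ agents. Each tests the link between the set's first two members, with the other members as bystanders.

Replanning in every step keeps all links unbroken, so $V^*=n$. Now take any safe replanning policy. By Lemma 6.2, the probability that $I$ contains a silent step and some link is unbroken is at most $\binom n2\cdot6\cdot2^{-\beta}\le1/n$. If all links are broken, at most $L$ agents survive. The value is therefore at most
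$$L+1+n\Pr[I\text{ contains no silent step}].\tag2$$
Since $\ell\le m-2$, we have $|I|\ge k+1$. With at most $k$ replans the last term vanishes, and $V^*/V_k\ge n/(L+1)=r$. □

The same instance settles the variant in which only the average number of replans is limited.

**Corollary 6.3.** *Let $1\le k\le h-2$. If the budget $k$ bounds only the expected number of replans, the price is $\min\{h/k,\ h^{1/(L+1)}\}$ up to a factor $O((\ln h)^{1/(L+1)})$.*

*Proof.* For the upper bound, take the better of two policies. One is Algorithm 1 with a single replan. The other runs $\pi^*$ with probability $k/(h-1)$ and otherwise idles.

For the lower bound, use the construction above with $m=h-1$; the case $r\le1$ is again trivial. Then $|I|\ge(h-1)/2$. By (2) and Markov's inequality, the value is at most $(1/r+2k/(h-1))V^*$. □

### 6.3 Large capacity

When $L$ is large, an overload by one agent costs little. Instead we use links to make demands cancel in pairs. Breaking the links then exposes the fluctuations of independent demands.

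*Proof of the lower bound in Theorem 3.3(b).* Take $2L$ agents in $L$ disjoint pairs. Join each pair by a link of strength $\beta=\lceil\log_2(12L)\rceil$ over steps $2,\dots,k+2$. This interval must contain a silent step. By Lemma 6.2, all links break with probability at least $1/2$.

For each of the last $m-2$ steps $t$ and each link $j$, fix a function $\phi_{t,j}:\{0,1\}^{2\beta}\to\{0,1\}$. Let $u_j,v_j$ be the link's final registers. Its sender is needy at step $t$ if $\phi_{t,j}(u_j)=1$, and its receiver if $\phi_{t,j}(v_j)=0$. With no broken links exactly $L$ agents are needy, so $V^*=2L$.

Let $\Delta=\lfloor\sqrt{L\ln m}/4\rfloor$. We claim that the functions can be chosen so that, whenever all links are broken, some step has at least $L+\Delta$ needy agents.

Choose the functions independently and uniformly, and fix registers with $u_j\ne v_j$ for all $j$. The numbers of needy agents in different steps are then independent $\mathrm{Binomial}(2L,1/2)$ variables. Each equals $L+\Delta$ with probability
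$$4^{-L}\binom{2L}L\prod_{i=1}^\Delta\Big(1-\frac\Delta{L+i}\Big)\ge\frac{e^{-2\Delta^2/L}}{2\sqrt L}\ge\frac{m^{-3/8}}2,$$
where we used $\Delta\le L/2$ and $L\le\sqrt m$. By a union bound over the registers, the claim fails with probability at most
$$2^{4\beta L}\exp\big(-(m-2)m^{-3/8}/2\big).$$
This is less than 1 for large $m$, because $\beta L=O(\sqrt m\ln m)$.

With these functions, at least $\Delta$ agents fail whenever all links break. Hence $V_k\le2L-\Delta/2$, and
$$V^*/V_k\ge1+\frac\Delta{4L}\ge1+\frac1{32}\sqrt{\frac{\ln m}L}.$$
Each agent belongs to one link, whose fields have size $O(Lh)$. The instance therefore has size polynomial in $h$. □

## 7 SMALL AGENTS

In Section 6.2 every agent keeps a register for every other agent, so its state space is exponential in $n$. We now show that the price remains polynomial for small agents, although such agents cannot reproduce that instance exactly.

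### 7.1 Instances of polynomial size

To save memory, we let each agent have one partner at a time.

**Theorem 7.1.** *Fix $L$. Let $h$ be sufficiently large, $1\le k\le h-2$ and $m=h-k$. There are instances of size polynomial in $h$ with*

*(a) $V^*/V_k=\Omega\big((h/\ln h)^{1/(L+1)}\big)$, provided that $k\le h^{L/(L+1)}$;*

*(b) $V^*/V_k=\Omega\big((m/\ln^3h)^{1/(L+2)}\big)$, for every $k$.*

*The implied constants depend on $L$.*

*Proof.* Both parts use an even number $n\le h$ of agents, an epoch length $\ell\ge n$, and strength $\beta=\lceil\log_2(6h^2)\rceil$. Cut steps $2,\dots,h$ into $E+1$ epochs of length $\ell$ and a shorter remainder. Each of the first $E$ epochs is given a perfect matching of the agents. Matched pairs are linked over that epoch, and their tests occupy disjoint blocks of the next epoch.

An agent holds at most two registers at a time, over fields of size $O(h^3)$. So the instance has polynomial size, and $V^*=n$ as before. There are at most $h$ links. By Lemma 6.2, except with probability $1/h$, every link whose epoch contains a silent step is broken. The exception adds at most 1 to the value.

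(a) Let $n$ be the largest even integer at most $(h/(8\beta))^{1/(L+1)}$, and let $\ell=\lfloor(h-1)/n\rfloor$. For large $h$ we have $\ell\ge h/(2n)\ge4\beta n^L$ and $\ell>k$. Since $E\ge n-1$, a round-robin schedule lets the matchings cover all pairs. Test every link with every choice of bystanders. This takes at most $n^L$ tests per epoch, which fit. Every epoch contains a silent step, so $V_k\le L+1$.

(b) Let $\lambda=\lceil\ln h\rceil$ and $r=\lfloor(m/(20\beta\lambda^2))^{1/(L+2)}\rfloor$. We may assume $r>L+5$, as the claim is otherwise trivial. Set
$$n=2\lambda r^2,\qquad\ell=2\beta nr^{L-1},\qquad D=2\lambda r,\qquad b=8\lambda r.$$
Partition the agents into groups of size $r$. Test each link with every choice of bystanders from its sender's group. This takes at most $(n/2)r^{L-1}$ tests per epoch, which fit.

We choose the matchings so that *the union of any $D$ of them has an edge inside every set of $b$ agents*. To see that this is possible, draw them independently and uniformly. Expose the partners of a fixed $b$-set one at a time. One matching has no edge inside the set with probability at most
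$$\prod_{j=0}^{b-1}\Big(1-\frac{b-1-j}n\Big)\le e^{-b^2/(4n)}=e^{-8\lambda}.$$
So the property fails with probability at most $n^bh^De^{-8\lambda D}\le e^{-6\lambda^2r}<1$.

A run has at least $m-1$ silent steps, and fewer than $2\ell$ of them lie outside the first $E$ epochs. Since $(D+2)\ell\le20\beta\lambda^2r^{L+2}\le m$, at least $D$ of these epochs contain a silent step. Assume that all their links are broken.

Call a survivor *crowded* if its group contains at least $L+1$ survivors. No broken link joins two crowded survivors, because the sender's group would supply $L-1$ surviving bystanders. Hence fewer than $b$ survivors are crowded. At most $Ln/r$ are not crowded. It follows that $V_k\le b+Ln/r+1\le(L+5)n/r$. □

### 7.2 What frequent replanning achieves

In Section 6.2, all $n$ agents can survive, but even $h/2$ replans save at most $L+1$ in expectation. We show that this cannot happen when agents are small relative to $n$. The idea is that a few random agents are nearly independent under $\pi^*$, once we condition on the trajectories of some others [2, 13]. The planner can invent those trajectories, and replan only when the approximation needs correcting.

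**Theorem 7.2.** *Suppose that $|S_i||A_i|\le N$ for all $i$, where $N\ge2$, and that each agent earns at most 1 in total on every run. Then for all integers $k\ge1$ and $1\le g\le n/4$,*
$$V_k\ge g\left(\frac{V^*}n-\frac{3h}k\Big(\frac{g^3\ln^2N}n\Big)^{1/4}\right).$$

*Proof.* Let $Z_i$ be the state-action trajectory of agent $i$ under $\pi^*$, and write $P$ for the joint law. Let $Y_{i,t}=(Z_{i,<t},s_{i,t})$ be what the agent has seen when it acts at step $t$. A set as a subscript denotes a tuple, and omitting the agent index denotes all agents.

Put $K=\lfloor\sqrt{n/g}\rfloor\ge2$, so that $Kg\le n/2$. Draw $J$ uniformly from $\{0,\dots,K-1\}$. Then draw uniformly random disjoint sets $B$ and $Q$ of $Jg$ and $g$ agents, and let $W=Z_B$. Entropies $H$ and mutual informations $I$ are taken under $P$ with $B$ and $Q$ fixed.

*The policy.* Agents outside $Q$ idle. The planner keeps a simulated value $w$, initially drawn from the law of $W$. It maintains the invariant that $w$ and the real history of $Q$ have their joint law under $P$. Step $t$ has two stages.

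1. The new states $s_{Q,t}$ arrive. Given $Z_{Q,<t}$, they have the same law as under $P$ and are independent of $w$. The planner uses a maximal coupling to move $w$ from the law $P(W\mid Z_{Q,<t})$ to the law $P(W\mid Y_{Q,t})$.
2. Using fresh randomness from $\omega$, each $i\in Q$ proposes an action with law $P(a_{i,t}\mid W=w,Y_{i,t})$. A second maximal coupling turns these independent proposals into actions with law $P(a_{Q,t}\mid W=w,Y_{Q,t})$.

Both stages preserve the invariant. The plan tells each agent in $Q$ to play its proposal for the last announced $w$. A replan is therefore needed only if one of the couplings changes its input. Since $Z_Q$ has exactly its law under $\pi^*$, the policy is safe, and $Q$ earns $gV^*/n$ in expectation.

*Stage 1.* The expected Kullback–Leibler divergence of the new law from the old is
$$I(s_{Q,t};W\mid Z_{Q,<t})\le I(s_{Q,t};W\mid Z_{<t}).$$
The inequality holds because $H(s_{Q,t}\mid Z_{Q,<t})=H(s_{Q,t}\mid Z_{<t})$.

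Given $B$, view $Q$ as a uniform member of a random family of $\lfloor n/g\rfloor-J\ge K^2/2$ disjoint $g$-sets outside $B$. Their states are independent given $Z_{<t}$, so the right-hand sides for these sets sum to at most $I(s_t;W\mid Z_{<t})$. By the chain rule, the sum of this quantity over $t$ is at most $H(W)\le Kgh\ln N$. The expected total divergence of stage 1 is thus at most $2gh\ln N/K$.

*Stage 2.* By the chain rule, the expected divergence of the target law from the law of the proposals is at most
$$\sum_{i\in Q}\Big(H(a_{i,t}\mid Y_{i,t},Z_B)-H(a_{i,t}\mid Y_{i,t},Z_{B\cup Q\setminus\{i\}})\Big).\tag3$$
Let $\psi(j)$ be the average of $H(a_{i,t}\mid Y_{i,t},Z_G)$ over a uniform agent $i$ and a uniform set $G$ of $j$ other agents. This function is nonincreasing and lies in $[0,\ln N]$. Given $J$, the average of (3) is at most $g\big(\psi(Jg)-\psi((J+1)g)\big)$. Averaging over $J$ telescopes to at most $g\ln N/K$ per step.

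*The budget.* A maximal coupling changes its input with probability equal to the total variation distance. By the inequalities of Pinsker and Jensen, the expected number of replans is at most
$$\Big(1+\tfrac1{\sqrt2}\Big)h\sqrt{\frac{g\ln N}K}\le3h\Big(\frac{g^3\ln^2N}n\Big)^{1/4},$$
using $K\ge\frac12\sqrt{n/g}$. Finally, modify the policy so that its $k$-th replan tells everyone to idle to the end. This loses at most $g$ on runs that reach $k$ replans, and Markov's inequality gives the bound. □

For example, let $V^*=n$ and $k\ge h/2$. Taking $g=\lfloor(n/(12^4\ln^2N))^{1/3}\rfloor$ gives $V_k\ge g/2$. For fixed $L$, any survival instance with $V^*=n$ and $V_k\le L+1$ at such a budget must therefore have $N=e^{\Omega(\sqrt n)}$.

## 8 RELATED WORK

The closest work is that of De Nijs and Stuckey [4], who introduce conditional replanning for CMMDPs and prove that optimal planning is PSPACE-hard. Their reduction has a phase without consumption followed by a phase in which the limits check the agents' states, and our constructions follow that outline. A survey of algorithms for these models is given in [6]. Safety margins based on concentration inequalities appear in [5]. Theorem 3.3(b) shows that, in its range, the order of such a margin cannot be improved even by $h/2$ replans.

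The exponent $1/(L+1)$ and the margin $\sqrt{\ln m/L}$ are familiar from rounding packing programs with $m$ constraints [12, 14]. Using one constraint for every set of $L+1$ items is a standard example of an integrality gap. We do not claim these rates as new. What is new is that they separate two classes of *safe policies*, even when the weaker class may replan in all but a small fraction of the steps. Polynomial fingerprints are standard in communication complexity [10], and Gemmell and Naor [8] apply hashing repeatedly to shorten an equality check.

Several positive results concern infrequent re-solving. Bumpensanti and Wang [3] obtain bounded loss in network revenue management with few re-solves. Gast, Gaujal and Yan [7] analyze re-solving, including selective updates, for weakly coupled MDPs with many agents. These works count solutions of a linear program, while a central controller still sees the current state at every step. We count the steps at which any central intervention occurs. Musavi et al. [11] allocate a budget of updates for a single agent whose dynamics drift, without resource constraints.

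Our question can also be read as one about communication. Sudhakara et al. [15] characterize optimal strategies for deciding when agents should share their states. Karabag, Neary and Topcu [9] bound the loss from missing communication by the total correlation of a policy. Theorem 7.2 uses a similar quantity, but reduces it by sampling agents and by the conditioning argument of [2, 13]. It then corrects the remaining error exactly, as hard constraints require.

## 9 CONCLUSION

For CMMDPs with nonnegative rewards and idle actions, the worst-case price of $k\ge1$ replans is $(h-k)^{1/(L+1)}$, up to a logarithmic factor. The two triggers of conditional replanning thus have different roles. Reacting to the current state is essential, and a single such reaction gives almost the best guarantee available to any budget up to $h/2$. Forecasting future risk can be valuable on particular problems, but a substantially better general guarantee for it needs further assumptions on the agents.

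Two gaps remain. The bounds of Theorem 3.3(a) differ by a factor of order $(\ln m)^{1/(L+1)}$. And for instances of polynomial size with fixed $L$ and $k=h/2$, we have only placed the exponent between $1/(L+2)$ and $1/(L+1)$.
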